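\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}

\title{Competing Bandits in Large Matching Markets\\ via Local Super Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known regret bounds for learning a stable matching in an unstructured market grow at least linearly with the size of the market. We show that this cost can be avoided in every market, once each agent tolerates a small fraction of blocking partners. In a market with $K$ arms, call a matching $(\alpha,\eps)$-stable if no user and no arm belongs to more than $\alpha K$ pairs whose members would both gain more than $\eps$. For arbitrary preferences, unknown on both sides, we give a polynomial-time anytime algorithm with binary regret $\widetilde O\big((\min\{K,\alpha^{-2}\}+\alpha^{-1}\log T)/\eps^2\big)$, where $\widetilde O$ hides powers of $\log K$. We prove a matching lower bound for balanced markets. Finding such a matching is therefore quadratically harder in $1/\alpha$ than checking one, and the savings begin when each agent tolerates about $\sqrt K$ blocking partners. The main tool is a sampling theorem: $\widetilde O(\alpha^{-2})$ non-adaptive interviews per agent suffice to find a matching in which every agent has at most $\alpha K$ blocking partners.
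\end{abstract}

\section{Introduction}
In bandit learning for matching markets, $N$ users and $K\ge N$ arms discover their preferences by being matched with each other, and the platform tries to reach a stable matching with little regret~\cite{das,liu,kong}. Basu~\cite{basu} studies this problem when both sides are uncertain and counts the rounds whose matching is unstable. The algorithm in that work explores in round-robin order until the learned partial ranks admit a \emph{super-stable} matching~\cite{irving}, one that is stable however the open comparisons are resolved. Its regret is $O(K\log(T)/\Delta_{\mathcal A}^2)$, where the admissible gap $\Delta_{\mathcal A}$ can be much larger than the minimum gap. Thus agents need not \emph{rank} all their partners.

They must still \emph{try} all their partners. This is unavoidable for exact stability, since a pair that has never met may be a blocking pair. On a labor platform with a hundred thousand employers, however, no worker will ever complete one pass over the other side. What can be promised to every participant of an arbitrary market long before such a pass is possible?

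We ask that every agent, on both sides, have at most $\alpha K$ blocking partners. In a balanced market this says that an agent who approaches a random member of the other side finds a mutually profitable deviation with probability at most $\alpha$. It is the minimax criterion that Glitzner and Manlove~\cite{glitzner} study for known preferences. A bound on the total number of blocking pairs is weaker, because it lets some agents block with the entire other side.

Running Gale--Shapley (GS) on a random sample of pairs protects the side that \emph{receives} proposals, with about $1/\alpha$ sampled partners per agent (Proposition~\ref{prop:one}). The same argument fails for the proposers. A user's own proposal can start a rejection chain that later displaces her, while similar arms that she never sampled remain available. We show that this obstacle is real, and we determine the cost of overcoming it.

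We make three contributions.

\paragraph{A sampling theorem for arbitrary markets:} We give a procedure that compares only $\widetilde O(\alpha^{-2})$ randomly chosen partners per agent and leaves every agent with at most $\alpha K$ blocking partners (Theorem~\ref{thm:sample}). No prior, features or other structure are assumed. In large markets the guarantee is a local form of super-stability: it also counts the pairs that could block if all ranks were off by $\widetilde\Theta(\alpha K)$ positions.

\paragraph{Regret that is polylogarithmic in the market size:} We combine this procedure with a sampled stability test. The resulting algorithm needs neither the horizon nor any gap, and its regret is
\[
\widetilde O\left(\frac{\min\{K,\alpha^{-2}\}+\alpha^{-1}\log T}{(\eps+\Delta)^2}\right)
\]
(Theorem~\ref{thm:upper}). Here gains of at most $\eps\ge0$ are ignored, and $\Delta$ is a gap between quantiles of an agent's values.

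\paragraph{A matching regret lower bound:} For balanced markets, both terms are necessary in the worst case, even for adaptive policies (Theorem~\ref{thm:lower}). The first term is the cost of finding a good matching and the second is the cost of checking it. The cost of a certificate therefore does not capture the difficulty of learning in a large market.

\section{Problem Formulation}
We use the centralized two-sided model of~\cite{basu}, with $N\le K$ and $K\ge2$. User $i$ values arm $j$ at $\mu_{i,j}\in[0,1]$, and arm $j$ values user $i$ at $\gamma_{j,i}\in[0,1]$. Preferences are strict, and any partner is better than none. Users and arms are both called \emph{agents}. In round $t$ the platform chooses a matching $M_t$ and observes one reward for each matched agent. The rewards of an agent from a given partner are i.i.d., with mean equal to the value and $1$-subgaussian noise. Different reward streams are independent. All logarithms without a base are natural.

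Write $M(v)$ for the partner of agent $v$ in $M$. The \emph{gain} of a pair $(i,j)\notin M$ is
\[
g_M(i,j)=\min\{\mu_{i,j}-\mu_{i,M(i)},\ \gamma_{j,i}-\gamma_{j,M(j)}\},
\]
where the term of an unmatched agent is $+\infty$. The pair \emph{$x$-blocks} $M$ if $g_M(i,j)>x$, so the $0$-blocking pairs are the usual blocking pairs. Let $B_v(M,x)$ be the number of $x$-blocking pairs that contain $v$.

\begin{definition}[Locally Stable Match]
A matching $M$ is $(\alpha,\eps)$-stable if $B_v(M,\eps)\le\alpha K$ for every agent $v$. The corresponding binary regret is
\[
\E[R_{\alpha,\eps}(T)]=\sum_{t=1}^T\Prb\big(M_t\text{ is not }(\alpha,\eps)\text{-stable}\big).
\]
\end{definition}
For $\alpha=1/(2K)$ and $\eps=0$ this is the binary stable regret of~\cite{basu}.

We also use a noiseless model, in which an \emph{interview} of a pair reveals its two values. By K\H{o}nig's edge-coloring theorem, a set of pairs with at most $d$ pairs per agent splits into $d$ matchings. Interviews per agent thus correspond to rounds.

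\subsection{Partial Rank and Local Super Stability}
Let $\rho_v(x)$ be the position of partner $x$ in the list of $v$, where position $1$ is best and being unmatched has position $+\infty$. For an integer $w\ge0$, consider the partial rank that compares two partners only when their positions differ by more than $w$. The next definition bounds, agent by agent, the pairs that violate super-stability under this partial rank.

\begin{definition}[Locally Super-Stable Match]
A pair $(i,j)\notin M$ is a \emph{$w$-threat} to $M$ if
\[
\rho_i(j)\le\rho_i(M(i))+w\quad\text{and}\quad\rho_j(i)\le\rho_j(M(j))+w.
\]
The matching is $(\alpha,w)$-super-stable if every agent belongs to at most $\alpha K$ such pairs.
\end{definition}
Every blocking pair is a $w$-threat, so an $(\alpha,w)$-super-stable matching is $(\alpha,0)$-stable.

\begin{definition}[Quantile Gap]
The gap $\Delta_w$ is the smallest difference between the values that one agent assigns to two partners whose positions differ by more than $w$.
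\end{definition}
Thus $\Delta_0$ is the usual minimum gap $\Delta_{\min}$, which is at most $1/(K-1)$. When $w$ is proportional to $K$, the gap $\Delta_w$ need not shrink as the market grows.

\section{Centralized Matching Bandit with Sparse Exploration}
We begin with the noiseless problem. For $\alpha\in(0,1]$ and a sufficiently large absolute constant $C_0$, put
\begin{equation}\label{eq:param}
L=\lceil\log_2(1/\alpha)\rceil+10,\qquad h=\frac{\alpha K}{1000L^2},\qquad c=2^L\lceil C_0L^3\log^2K\rceil,\qquad d(\alpha)=\frac{cK}{h}.
\end{equation}
Then $d(\alpha)=O(\alpha^{-2}\log^5(2/\alpha)\log^2K)$. Let $w(\alpha)=\lfloor h/16\rfloor$ if $d(\alpha)\le K$, and $w(\alpha)=0$ otherwise.

\begin{theorem}[Sampling Theorem]\label{thm:sample}
The procedure \textsc{Sparse-GS}$(\alpha)$ (Algorithm~\ref{alg:sparse}) draws a random set of pairs, independently of the preferences, with at most $\min\{K,4d(\alpha)\}$ pairs per agent. It uses only each agent's order over its sampled partners and runs in polynomial time. In every market, its output is $(\alpha,w(\alpha))$-super-stable with probability at least $31/32$.
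\end{theorem}

The procedure runs \emph{many-to-many} deferred acceptance on the sample, with a quota of $c=\widetilde\Theta(1/\alpha)$ for every agent. It then draws a random matching among the accepted pairs. The proof, in Appendix~\ref{app:upper}, has four steps.
\begin{enumerate}
\item Users walk down their lists, and whether a pair was sampled can be revealed when the user reaches it. Each arm therefore sees a fair sample of the users who want it.
\item The demand at all arms is approximately determined by how far a panel of $\widetilde O(1/\alpha)$ users have walked. There are few panels, so a quota of order $1/\alpha$ supports a union bound over them. This removes the dependence between a user's sample and the arms that would accept her.
\item A panel locates an arm's cutoff only approximately, and one user may lie near the cutoffs of very many arms. We therefore split each arm into $L$ \emph{desks}, whose cutoffs move down in equal steps while their quotas halve. Misjudging a cutoff by one step then costs only a factor of two. The users' cutoffs are softened in a similar way.
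\item These steps give a fractional matching with few threats per agent. Bounds on the permanent show that one random integral matching inherits this property for all agents at once.
\end{enumerate}

With bandit feedback we use two routines, specified in Appendix~\ref{app:algo}. \textsc{Search}$(\eta)$ runs \textsc{Sparse-GS}$(\alpha/4)$ on values estimated to within $\eta/4$. \textsc{Audit}$(M,\eta,\delta)$ lets each agent meet about $\alpha^{-1}\log(K/\delta)$ random partners. It accepts $M$ only if, for every agent, few of these pairs might $\eps$-block. Algorithm~\ref{alg:main} follows the certify-or-explore pattern of~\cite{basu}, with a sampled certificate in place of a complete one.

\begin{algorithm}[ht]
\caption{Centralized Matching Bandit with Sparse Exploration}\label{alg:main}
\textbf{Input:} $\alpha$ and $\eps$\\
\For{stage $n=0,1,2,\dots$}{
  $M\gets\textsc{Search}(2^{-n})$; $k\gets0$\\
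  \While{$\textsc{Audit}(M,2^{-n},\delta_k)$ accepts, where $\delta_k=(16K)^{-2^k}$}{
    Play $M$ for $1/\delta_k$ rounds; $k\gets k+1$
  }
}
\end{algorithm}

\subsection{Regret Upper Bound}
\begin{theorem}[Regret Upper Bound]\label{thm:upper}
Let $\alpha\in[1/(2K),1]$ and $\eps\in[0,1]$. In every market and for every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\E[R_{\alpha,\eps}(T)]\le\frac{C}{(\eps+\Delta_{w(\alpha/4)})^2}\left(\min\{K,d(\alpha/4)\}\log K+\frac{\log(2/\alpha)\log(KT)}{\alpha}\right),
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{Dependence on Market Size:} For fixed $\alpha,\eps>0$ the regret is $O(\log^3K+\log T)$ in every market. The theorem also covers $\eps=0$, where every blocking pair counts. For example, let $N=K$ and let each agent assign the values $1/K,2/K,\dots,1$ to its partners in an arbitrary order. Then $\Delta_w=(w+1)/K$. Whenever $d(\alpha/4)\le K$, the regret at $\eps=0$ is therefore $\widetilde O(\alpha^{-4}+\alpha^{-3}\log T)$.

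\paragraph{Regret Comparison:} Table~\ref{tab} places the bound among earlier results for unstructured markets. The targets differ. For exact stability our bound does not improve on~\cite{basu}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Two sided}&\textbf{Metric}&\textbf{Bound}\\\hline
\cite{liu}&NO&User pessimal&$O(NK\log(T)/\Delta_{\min}^2)$\\\hline
\cite{kong}&NO&User optimal&$O(K\log(T)/\Delta_{\min}^2)$\\\hline
\cite{basu}&YES&Binary, exact&$O(K\log(T)/\Delta_{\mathcal A}^2)$\\\hline
Theorem~\ref{thm:upper}&YES&Binary, $(\alpha,\eps)$&$\widetilde O\big((\min\{K,\alpha^{-2}\}+\alpha^{-1}\log T)/\eps^2\big)$\\\hline
Theorem~\ref{thm:lower}&YES&Binary, $(\alpha,\eps)$&$\Omega\big((\min\{K,\alpha^{-2}\}+\alpha^{-1}\log T)/\eps^2\big)$\\\hline
\end{tabular}
\caption{Regret bounds. The lower bound is for $N=K$ and $T\ge\alpha^{-2}\eps^{-4}$.}\label{tab}
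\end{table}

\section{Regret Lower Bound}
A single agent finds a partner in her top $\alpha$-fraction after about $1/\alpha$ trials, so one might expect this rate for the market as well. The next theorem rules it out.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
There is an absolute constant $c_1>0$ with the following properties. Let $N=K\ge100$, $\alpha\in[1/(2K),1/100]$ and $\eps\in(0,1/20]$, and let the noise be standard Gaussian.
\begin{enumerate}
\item[(a)] For every policy and every $T$, some market has $\E[R_{\alpha,\eps}(T)]\ge c_1\min\{T,\ K\eps^{-2},\ \alpha^{-2}\eps^{-2}\}$.
\item[(b)] For every policy and every $T\ge\alpha^{-2}\eps^{-4}$, some market has $\E[R_{\alpha,\eps}(T)]\ge c_1\alpha^{-1}\eps^{-2}\log T$.
\item[(c)] If an adaptive randomized algorithm conducts at most $c_1\min\{K,\alpha^{-2}\}$ noiseless interviews per agent, then in some market its output is $(\alpha,0)$-stable with probability at most $6/7$.
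\end{enumerate}
\end{theorem}

The markets in parts (a) and (c) consist of about $1/\alpha$ clusters, a special user and a special arm. Each cluster can favor its users or its arms. The wrong choice creates blocking partners for one of the special agents, and neither can be placed inside a cluster without destabilizing it. Only these two agents can discover the right choices, and each cluster costs them about $1/\alpha$ interviews. The proof is in Appendix~\ref{app:lower}.

Combining the three theorems gives the following.

\begin{corollary}[Minimax Rates]\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, the minimax regret for $T\ge\alpha^{-2}\eps^{-4}$ is
\[
\widetilde\Theta\left(\frac{\min\{K,\alpha^{-2}\}+\alpha^{-1}\log T}{\eps^2}\right).
\]
Finding an $(\alpha,0)$-stable matching with probability $9/10$ takes $\widetilde\Theta(\min\{K,\alpha^{-2}\})$ interviews per agent.
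\end{corollary}

\paragraph{Remarks on Lower Bound:}\mbox{}

$\diamond$ \textbf{A threshold at $\sqrt K$:} Allowing each agent up to $\sqrt K$ blocking partners saves at most a constant factor in interviews per agent. For $b\ge\sqrt K$ blocking partners, the cost falls to $\widetilde\Theta((K/b)^2)$.

$\diamond$ \textbf{Adaptivity:} The lower bound allows adaptive interviews, and Theorem~\ref{thm:sample} matches it with a random sample drawn in advance.

$\diamond$ \textbf{Protecting both sides:} The square comes from protecting users and arms together. The following simple baseline shows that $\widetilde O(1/\alpha)$ interviews per agent protect one side.

\begin{proposition}\label{prop:one}
Sample each pair independently with probability $p=\min\{1,4\log K/(\alpha K)\}$, and run user-proposing GS on the sample. With probability at least $1-2K^{-2}$, every arm belongs to at most $\alpha K$ blocking pairs of the full market.
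\end{proposition}

\section{Conclusion and Future Work}
An arbitrary two-sided market can become approximately stable for every participant after a number of rounds that is polylogarithmic in its size. Corollary~\ref{cor:minimax} gives the worst-case rate up to logarithmic factors.

Several questions remain. Our constants are very large, so a practical version needs further work. The algorithm is centralized, and we do not know a decentralized version with the same regret. We do not claim that the dependence on the quantile gap is optimal when $\eps=0$. Finally, when $N\ll K$ the allowance $\alpha K$ is generous for the arms, and the right rate for an allowance of $\alpha N$ is open.

\newpage
\appendix
\section{Related Work}
\paragraph{Approximately Stable Matching:} Deferred acceptance is due to Gale and Shapley~\cite{gs}. Finding a stable matching, or even one that shares most of its pairs with a stable matching, takes $\Omega(K^2)$ queries~\cite{gnor}. The total number of blocking pairs is a common measure of instability~\cite{eh}. Fast distributed algorithms make it small when agents know their own lists~\cite{floreen,or,chang}, and Menon and Larson~\cite{menon} study it under partial information. The per-agent maximum is studied in~\cite{glitzner}. Few interviews are known to suffice for interim stability in random markets~\cite{allman}, where agents judge unmet partners by prior information. Our guarantee concerns the true preferences of every market.

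\paragraph{Bandit Learning in Matching Markets:} The closest work is~\cite{basu}, from which we take the model, the binary metric and the use of super-stability as a certificate. Other recent work treats identification of stable matchings~\cite{hosseini,pagare,athan}, learning of super-stable matchings~\cite{islands}, and side observations from interviews~\cite{mirfakhar}. Exploration can be reduced by assuming types, features or low rank~\cite{jag,lin,tang}. We know of no earlier regret bound that is sublinear in the market size and protects every agent under arbitrary preferences. For a single agent, our criterion resembles the search for a near-top-quantile arm~\cite{aziz}.

\paragraph{Techniques:} Goel, Kapralov and Khanna~\cite{gkk} show that sampling a $b$-regular bipartite graph with $K$ vertices per side at rate $O(K\log K/b^2)$ preserves a perfect matching. With $b=\alpha K$ this is our rate up to logarithmic factors. Their lower bound for uniform sampling also joins two distinguished vertices to dense blocks. In our problem no graph of permitted pairs is given, since it depends on unknown preferences, and the lower bound must cover adaptive policies. The martingale argument with a union bound over thresholds is as in robust sampling~\cite{by}. The panel follows the use of small samples in dense property testing~\cite{ggr} and of fingerprints in the container method~\cite{kw}. Using nearly matching upper and lower counts of perfect matchings is in the spirit of~\cite{ck}.

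\section{Algorithms Addendum}\label{app:algo}
\paragraph{Sparse Gale--Shapley.} Write $d=d(\alpha)$ and $w=w(\alpha)$. If $d>K$, the procedure interviews all pairs and returns a stable matching. Suppose from now on that $d\le K$, so that
\begin{equation}\label{eq:regime}
C_0\,\alpha^{-1}L^3\log^2K\le c\le h\le\alpha K.
\end{equation}
In particular, $L<K$, and $K$ is large when $C_0$ is large.

Add $K-N$ dummy users with arbitrary preferences, ranked last by every arm. Their interviews need no rounds. Deleting them from the output does not change the threats among real agents, so we may assume $N=K$.

Each arm $j$ has desks $(j,1),\dots,(j,L)$, with quotas and sampling rates
\[
q_\ell=c\,2^{-\ell}\ \ (\ell<L),\qquad q_L=c\,2^{-(L-1)},\qquad p_\ell=\frac{q_\ell}{\ell h}.
\]
The quotas are integers, $q_\ell\ge C_0L^3\log^2K$, $\sum_\ell q_\ell=c$, and $\sum_\ell p_\ell\le c/h\le1$. The sample has two independent parts.

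\emph{Landmarks.} Each pair $(i,j)$ is independently a landmark with probability $c/h$. Let $\lambda=2wc/h$. The \emph{tier} of arm $j$ for user $i$ is
\[
\kappa_i(j)=\big\lfloor\#\{\text{landmarks }(i,j'):\rho_i(j')<\rho_i(j)\}/\lambda\big\rfloor.
\]

\emph{Tickets.} Each pair has $L$ tickets $(i,j,k)$, $k\in[L]$. Each ticket independently receives label $\ell\in[L]$ with probability $2^{-k}p_\ell$ and is otherwise blank. User $i$ orders her $KL$ tickets by increasing $\kappa_i(j)-k$, with ties broken by her preference over arms.

\begin{algorithm}[ht]
\caption{Sparse Gale--Shapley (\textsc{Sparse-GS}), for $d\le K$}\label{alg:sparse}
Sample the pairs that are landmarks or have a labeled ticket\\
If some agent has more than $4d$ sampled pairs, discard the sample and return $\emptyset$\\
\While{some user has fewer than $c$ held tickets and has an unexamined ticket}{
  The first such user $i$ examines her next ticket $(i,j,k)$\\
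  If it has a label $\ell$, she sends it to desk $(j,\ell)$\\
  Each desk $(j,\ell)$ holds the best $q_\ell$ tickets it has received, ordered by $\rho_j$ and then by $k$, and rejects the rest
}
$x_{ij}\gets(\text{number of held tickets of the pair }(i,j))/c$; form $X$ by~\eqref{eq:X}\\
Draw a permutation $\pi$ of $[2K]$ with probability proportional to $\prod_uX_{u,\pi(u)}$\\
Return $M=\{(i,\pi(i)):i\le K,\ \pi(i)\le K\}$
\end{algorithm}

The matrix $x$ has row and column sums at most one. Its $2K\times2K$ completion is
\begin{equation}\label{eq:X}
X_{i,j}=x_{ij},\quad X_{i,K+j}=\frac{1-\sum_{v}x_{iv}}K,\quad X_{K+i,j}=\frac{1-\sum_{u}x_{uj}}K,\quad X_{K+i,K+j}=\frac{\sum_{u,v}x_{uv}}{K^2}
\end{equation}
for $i,j\in[K]$. This matrix is doubly stochastic, and its entries are at most $L/c$. Every pair of $M$ has a held ticket. An agent can be unmatched in $M$ only if it has fewer than $c$ held tickets.

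Blank tickets serve only the analysis. Skipping them does not change the tickets that are sent, and the order of the labeled tickets depends only on comparisons among sampled partners. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme~\cite{jsv}. Hence $\pi$ can be drawn in polynomial time to within total variation distance $1/100$.

\paragraph{Search.} \textsc{Search}$(\eta)$ draws the sample of \textsc{Sparse-GS}$(\alpha/4)$ and plays each sampled pair $\lceil32\eta^{-2}\log(128K^2)\rceil$ times. Agents order their sampled partners by these fresh empirical means, with ties broken by index. The routine returns the resulting matching. It takes $O(\eta^{-2}\min\{K,d(\alpha/4)\}\log K)$ rounds.

\paragraph{Audit.} \textsc{Audit}$(M,\eta,\delta)$ uses fresh rewards as follows.
\begin{enumerate}
\item Play $M$ for $\lceil32\eta^{-2}\log(8K/\delta)\rceil$ rounds, and estimate each agent's value for its partner.
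\item Repeat $S=\lceil128\alpha^{-1}\log(4K/\delta)\rceil$ times. Draw a uniform shift $\sigma\in\mathbb Z_K$, and match each user $i$ to arm $i+\sigma \pmod K$ for $\lceil32\eta^{-2}\log(32/\alpha)\rceil$ rounds. Estimate the gains of these pairs from these rounds and step~1. \emph{Flag} each pair outside $M$ whose estimated gain exceeds $\eps-\eta/2$.
\item Accept if every agent was in a flagged pair in fewer than $\alpha S/2$ repetitions.
\end{enumerate}
This takes $O(\eta^{-2}\alpha^{-1}\log(2/\alpha)\log(K/\delta))$ rounds.

\section{Proofs of Preliminary Results}
\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $Y=\sum_t\xi_t$ and $V=\sum_t\E[\xi_t\mid\mathcal F_{t-1}]$. For $q>0$ and $\beta\in(0,1]$, each of the events
\[
\{Y\ge q,\ V\le(1-\beta)q\}\qquad\text{and}\qquad\{Y\le q,\ V\ge(1+\beta)q\}
\]
has probability at most $\exp(-\beta^2q/4)$.
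\end{lemma}
\begin{proof}
Since $e^{\theta\xi}\le1+(e^\theta-1)\xi$ on $[0,1]$, we have $\E\exp(\theta Y-(e^\theta-1)V)\le1$ for every real $\theta$. Take $y=1-\beta$ for the first event, $y=1+\beta$ for the second, and $\theta=-\log y$. On the event in question the exponent is at least $q(y-1-\log y)\ge q\beta^2/4$. Apply Markov's inequality. If $y=0$, the event is null.
\end{proof}

We use two classical bounds. An $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$~\cite{egor,falik}. A square $0/1$ matrix with positive row sums $r_u$ has permanent at most $\prod_u(r_u!)^{1/r_u}$~\cite{bregman}.

\begin{lemma}[Rounding]\label{lem:round}
Let $X$ be an $n\times n$ doubly stochastic matrix with entries at most $1/m$, where $m$ is a positive integer. Draw $\pi$ with probability proportional to $\prod_uX_{u,\pi(u)}$. For a set $F$ of positions with total weight $X(F)$, and an integer $t\ge1$,
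\[
\Prb(\pi\text{ uses at least $t$ positions of }F)\le(em)^{n/m}\big(e^2X(F)/t\big)^t.
\]
\end{lemma}
\begin{proof}
Fix $t$ positions in distinct rows and columns, and let $X'$ be the complementary minor. Each row of $mX'$ has entries in $[0,1]$ and sum at most $m$. It is therefore a convex combination of $0/1$ vectors with at most $m$ ones. The permanent is linear in each row and $(r!)^{1/r}$ is increasing. Bregman's bound and $m!\le em(m/e)^m$ thus give
\[
\per X'\le\big((m!)^{1/m}/m\big)^{n-t}\le(em)^{n/m}e^{t-n}.
\]
Since $\per X\ge e^{-n}$, the probability that $\pi$ uses all $t$ positions is at most $(em)^{n/m}e^t$ times the product of their weights. The sum of these products over $t$-subsets of $F$ is at most $X(F)^t/t!\le(eX(F)/t)^t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let the users walk down their full lists, and reveal whether a pair is sampled when its user reaches it. Fix an arm $j$ and $r\in[N+1]$. The probability that more than $\alpha K$ users with $\rho_j(i)<r$ reach $j$, none of them sampled, is at most $(1-p)^{\alpha K}\le K^{-4}$. Take a union bound over $j$ and $r$. For $r=\min\{\rho_j(M(j)),N+1\}$, no sampled user with $\rho_j(i)<r$ reached $j$. Every blocking partner of $j$ reached it and has $\rho_j(i)<r$.
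\end{proof}

\section{Proofs of Regret Upper Bounds}\label{app:upper}
\subsection{Proof of the Sampling Theorem}
Theorem~\ref{thm:sample} is immediate when $d>K$, so assume~\eqref{eq:regime}. We analyze Algorithm~\ref{alg:sparse} without its second line and account for that line at the end. Below, ``with high probability'' means with probability at least $1-1/K$ when $C_0$ is large enough.

\begin{lemma}[Tiers]\label{lem:tiers}
With high probability, for every user, each tier has at most $h/4$ arms, and arms whose positions differ by at most $w$ lie in equal or adjacent tiers.
\end{lemma}
\begin{proof}
We have $\lambda\ge c/16$. A block of $w$ consecutive positions contains $\lambda/2$ landmarks in expectation, and a block of $4w$ positions contains $2\lambda$. By Lemma~\ref{lem:conc}, except with probability $2K^2e^{-\lambda/16}$, every block of the first kind has fewer than $\lambda$ landmarks and every block of the second kind has more. The first property gives the claim on adjacent tiers. The second shows that a tier has at most $4w\le h/4$ arms.
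\end{proof}

Fix landmarks with these properties. The ticket orders are now deterministic, and the labels are still independent. For the final state of the loop, define
\[
y_{ij}=\sum_{k:\,(i,j,k)\text{ examined}}2^{-k},\qquad D_j(r)=\sum_{i:\,\rho_j(i)<r}y_{ij}.
\]
Thus $y_{ij}\in[0,1]$, and $D_j(r)$ is the demand for arm $j$ from all users above position $r$, sampled or not. Let $a_{j\ell}(r)$ be the number of tickets that these users sent to desk $(j,\ell)$. The desk holds exactly $\min\{q_\ell,a_{j\ell}(r)\}$ of them.

\begin{lemma}[Arms See a Fair Sample]\label{lem:desks}
With high probability, for all $j$, $\ell$ and integers $r$,
\[
D_j(r)\le(\ell-\tfrac14)h\ \Rightarrow\ a_{j\ell}(r)<q_\ell\ \Rightarrow\ D_j(r)<(\ell+\tfrac14)h.
\]
\end{lemma}
\begin{proof}
It suffices to consider $r\in[K+1]$. Reveal each label when its ticket is examined. The next ticket is determined by the labels already revealed. So $a_{j\ell}(r)$ is a sum of adapted indicators whose conditional means add up to $p_\ell D_j(r)=q_\ell D_j(r)/(\ell h)$. Lemma~\ref{lem:conc} with $q=q_\ell$ and $\beta=1/(4\ell)$ bounds the failure probability by $2\exp(-q_\ell/(64L^2))$. Take a union bound over $j$, $\ell$ and $r$.
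\end{proof}

Let $J_i=\{j:(i,j,1)\text{ was examined}\}$. This is a prefix of the list of user $i$. Put
\[
W_{i\ell}=\{j\in J_i:D_j(\rho_j(i)+1)\le(\ell-\tfrac12)h\}.
\]

\begin{lemma}[Users Miss Few Available Arms]\label{lem:panel}
With high probability, if the conclusion of Lemma~\ref{lem:desks} holds, then $|W_{i\ell}|<4c/p_\ell$ for all $i$ and $\ell$.
\end{lemma}
\begin{proof}
Let $s=\lceil1024L(K/h)\log K\rceil=O(\alpha^{-1}L^3\log K)$. A \emph{panel} $\Pi$ is a list of $s$ pairs $(u_t,n_t)$, where $u_t$ is a user and $0\le n_t\le KL$. Let $y^\Pi_t(j)$ be the sum of $2^{-k}$ over the tickets $(u_t,j,k)$ among the first $n_t$ tickets of $u_t$. For a user $i$, an integer $0\le n\le K$ and $\ell\in[L]$, define
\[
A(\Pi,i,n,\ell)=\Big\{j:\ \rho_i(j)\le n,\ \ \sum_{t:\,\rho_j(u_t)\le\rho_j(i)}y^\Pi_t(j)<\big(\ell-\tfrac38\big)\frac{hs}K\Big\}.
\]
These sets do not depend on the labels, and there are at most $K^{3s+4}$ choices of $(\Pi,i,n,\ell)$. Call an arm $j$ of such a set a \emph{hit} if $(i,j,1)$ has label $\ell$. A set of size at least $4c/p_\ell$ has at least $2c$ hits in expectation. By Lemma~\ref{lem:conc}, it has at most $c$ hits with probability at most $e^{-c/4}$. By~\eqref{eq:regime}, $K^{3s+4}e^{-c/4}\le1/K$. So with high probability every such set of size at least $4c/p_\ell$ has more than $c$ hits.

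Fix labels for which this property and the conclusion of Lemma~\ref{lem:desks} hold. We show that some panel describes the resulting run. Choose $u_1,\dots,u_s$ independently and uniformly, and let $n_t$ be the number of tickets that $u_t$ examined. The sum in the definition of $A$ has independent terms in $[0,1]$ and mean $(s/K)D_j(\rho_j(i)+1)$. Apply Lemma~\ref{lem:conc} with $q=(\ell-\frac38)hs/K$ and $\beta=1/(8\ell-3)$. The sum is below $q$ when $D_j(\rho_j(i)+1)\le(\ell-\frac12)h$, and above $q$ when $D_j(\rho_j(i)+1)\ge(\ell-\frac14)h$, except with probability
\[
\exp\big(-hs/(256LK)\big)\le K^{-4}.
\]
There are fewer than $K^3$ triples $(i,j,\ell)$, so one panel $\Pi$ works for all of them. For this panel,
\[
W_{i\ell}\subseteq A(\Pi,i,|J_i|,\ell)\subseteq\{j\in J_i:D_j(\rho_j(i)+1)<(\ell-\tfrac14)h\}.
\]
If $j$ is a hit in the middle set, then $(i,j,1)$ was sent to desk $(j,\ell)$. Lemma~\ref{lem:desks} gives $a_{j\ell}(\rho_j(i)+1)<q_\ell$, so this ticket is held at the end. User $i$ has at most $c$ held tickets. The middle set therefore has at most $c$ hits, and its size is less than $4c/p_\ell$.
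\end{proof}

Let $z_{ij}$ be the total weight in $X$ of the positions $(i,v)$ with $v>K$, or with $v\le K$ and $\rho_i(v)\ge\rho_i(j)-w$. These are the outcomes in which user $i$ meets her condition for $(i,j)$ to be a threat.

\begin{lemma}[Soft User Cutoffs]\label{lem:soft}
With high probability, $z_{ij}\le4(y_{ij}+2^{-L})$ for all $i,j$.
\end{lemma}
\begin{proof}
For $i,j\in[K]$ and $k\in[L]$, consider the deterministic set of tickets
\[
Q_{ijk}=\{(i,v,k'):\ \kappa_i(v)\ge\kappa_i(j)-1,\ \ \kappa_i(v)-k'\le\kappa_i(j)-k\}.
\]
Its tickets have $k'=k-1+t$ for some $t\ge0$, and for each $t$ they involve at most $t+1$ tiers. The expected number of labeled tickets in it is thus at most
\[
\frac ch\sum_{t\ge0}2^{-(k-1+t)}(t+1)\frac h4=2c\,2^{-k}.
\]
Since $c\,2^{-L}\ge C_0\log^2K$, Lemma~\ref{lem:conc} shows that with high probability every $Q_{ijk}$ has fewer than $4c\,2^{-k}$ labeled tickets.

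The unexamined tickets of a pair $(i,j)$ are those with indices $1,\dots,k$, for some $k\ge0$, and then $y_{ij}+2^{-L}=2^{-k}$. The claim is trivial for $k=0$. If $k\ge1$, user $i$ has exactly $c$ held tickets, so the columns $v>K$ contribute nothing. Each held ticket that contributes to $z_{ij}$ precedes $(i,j,k)$ in her order. By Lemma~\ref{lem:tiers} it lies in $Q_{ijk}$. Hence $z_{ij}\le4\cdot2^{-k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sample}}]
Fix labels satisfying Lemmas~\ref{lem:desks}--\ref{lem:soft}. For each agent $v$ we define a set $F_v$ of positions, independently of $\pi$, with two properties. First, $X(F_v)\le\alpha K/100$. Second, the number of threats at $v$ exceeds the number of positions of $F_v$ used by $\pi$ by at most $\alpha K/2$.

\emph{Users.} Let $F_i$ consist of the positions $(u,j)$ with $j\in J_i$ and either $u>K$ or $\rho_j(u)\ge\rho_j(i)-w$. For each threat $(i,j)$ with $j\in J_i$, the permutation uses a position of $F_i$ in column $j$.

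If $i$ is unmatched, she examined all her tickets and $J_i=[K]$. Otherwise she examined a ticket of $M(i)$, so every $j\notin J_i$ satisfies $\kappa_i(j)-1\ge\kappa_i(M(i))-L$. A threat also satisfies $\kappa_i(j)\le\kappa_i(M(i))+1$. The threats outside $J_i$ thus lie in $L+1$ tiers and number at most $(L+1)h/4\le\alpha K/2$.

The weight of $F_i$ in column $j\in J_i$ is
\[
\frac1c\sum_{\ell=1}^L\max\{0,\ q_\ell-a_{j\ell}(\rho_j(i)-w)\}.
\]
If the term of some $\ell<L$ is positive, Lemma~\ref{lem:desks} gives $D_j(\rho_j(i)-w)<(\ell+\frac14)h$. Since $w+1\le h/4$, it follows that $D_j(\rho_j(i)+1)\le(\ell+\frac12)h$, that is, $j\in W_{i,\ell+1}$. By Lemma~\ref{lem:panel} and $q_\ell\le2q_{\ell+1}$,
\[
X(F_i)\le\sum_{\ell<L}\frac{q_\ell}c\cdot\frac{4c}{p_{\ell+1}}+\frac{Kq_L}c\le8h\sum_{\ell<L}(\ell+1)+2K2^{-L}\le4L(L+1)h+\frac{\alpha K}{512}\le\frac{\alpha K}{100}.
\]

\emph{Arms.} Let $r_j$ be the largest $r\in[K+1]$ with $D_j(r)<(L+\frac14)h$. If $j$ is matched, some desk $(j,\ell)$ holds a ticket of $M(j)$. Then $a_{j\ell}(\rho_j(M(j)))<q_\ell$, and Lemma~\ref{lem:desks} gives $\rho_j(M(j))\le r_j$. If $j$ is unmatched, some desk is not full, and the same lemma gives $r_j=K+1$. In both cases at most $w+1\le\alpha K/2$ threats $(i,j)$ have $\rho_j(i)\ge r_j$.

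Let $F_j$ consist of the positions counted by $z_{ij}$, over all users with $\rho_j(i)<r_j$. For each remaining threat $(i,j)$, the permutation uses a position of $F_j$ in row $i$. By Lemma~\ref{lem:soft},
\[
X(F_j)\le4D_j(r_j)+4K2^{-L}\le(4L+1)h+\frac{\alpha K}{256}\le\frac{\alpha K}{100}.
\]

\emph{Rounding.} Apply Lemma~\ref{lem:round} with $n=2K$, $m=\lfloor c/L\rfloor$ and $t=\lceil\alpha K/2\rceil$. We have $e^2X(F_v)/t\le1/e$. By~\eqref{eq:regime}, $C_0\alpha^{-1}\log^2K\le m\le K$, so $(2K/m)\log(em)\le\alpha K/4$. Thus $\pi$ uses $t$ or more positions of $F_v$ with probability at most $e^{-\alpha K/4}$. Since $\alpha K\ge C_0\log^2K$, with high probability this happens for no agent. Then $M$ is $(\alpha,w)$-super-stable.

Finally, an agent has at most $2d$ landmarks and labeled tickets in expectation. By Lemma~\ref{lem:conc}, with high probability no agent has more than $4d$ sampled pairs. Including the error of the sampler, the total failure probability is at most $6/K+1/100\le1/32$.
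\end{proof}

\subsection{From Interviews to Bandit Feedback}
In this subsection let $w=w(\alpha/4)$ and $\Gamma=\eps+\Delta_w\le2$. Call an empirical mean \emph{accurate} if it is within $\eta/4$ of the true value. A mean of $n$ rewards is inaccurate with probability at most $2\exp(-n\eta^2/32)$. Call $M$ \emph{$\eta$-safe} if $B_v(M,\eps-\eta)\le\alpha K/4$ for every agent $v$.

\begin{lemma}[Search]\label{lem:search}
If $\eta\le\Gamma/2$, then \textsc{Search}$(\eta)$ returns an $\eta$-safe matching with probability at least $15/16$.
\end{lemma}
\begin{proof}
Draw in advance the rewards that each pair would produce if it were sampled. This defines an empirical market on all pairs that is independent of the sample. All its means are accurate with probability at least $31/32$. By Theorem~\ref{thm:sample}, the output $M$ is $(\alpha/4,w)$-super-stable in this market with probability at least $31/32$. Assume both events.

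It suffices to show that a pair with $g_M(i,j)>\eps-\eta$ is a $w$-threat in the empirical market. Suppose that $j$ is more than $w$ positions below $M(i)$ in the empirical list of $i$. The arms from $M(i)$ to $j$ in that list number at least $w+2$, and their empirical means differ by less than $3\eta/2-\eps$. Their true values then differ by less than $2\eta-\eps\le\Delta_w$. But two of these arms are more than $w$ positions apart in the true list, a contradiction. The same argument applies to the list of $j$.
\end{proof}

\begin{lemma}[Audit]\label{lem:audit}
\textsc{Audit}$(M,\eta,\delta)$ accepts an $\eta$-safe matching with probability at least $1-\delta$. It accepts a matching that is not $(\alpha,\eps)$-stable with probability at most $\delta$.
\end{lemma}
\begin{proof}
All estimates of step~1 are accurate with probability at least $1-\delta/2$. Condition on such estimates. The repetitions are then independent. Each pair appears in a given repetition with probability $1/K$, and then both its estimates are accurate with probability at least $1-\alpha/8$. In that case a pair outside $M$ is flagged if its gain exceeds $\eps$, and is not flagged if its gain is at most $\eps-\eta$.

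If $M$ is $\eta$-safe, each agent is therefore flagged with probability at most $3\alpha/8$ per repetition. If $B_v(M,\eps)>\alpha K$, then $v$ is flagged with probability at least $7\alpha/8$. Lemma~\ref{lem:conc} with $q=\alpha S/2$ and $\beta=1/4$ bounds the error for one agent by $e^{-\alpha S/128}\le\delta/(4K)$. There are at most $2K$ agents.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $H$ be the expression in large parentheses in the theorem. Condition on the start of stage $n$. Its search takes $O(4^nH)$ rounds. An audit with index $k\ge1$ begins by round $T$ only if $1/\delta_{k-1}\le T$, so that $\log(1/\delta_k)\le2\log T$. The numbers $\log(1/\delta_k)$ double with $k$. The audits of this stage that begin by round $T$ therefore take $O(4^nH)$ rounds in total.

If $M$ is $(\alpha,\eps)$-stable, the other rounds of the stage incur no regret. Otherwise, by Lemma~\ref{lem:audit}, their expected number is at most $\sum_{k\ge0}\delta_0\cdots\delta_k/\delta_k\le2$. The conditional expected regret of the stage up to round $T$ is thus $O(4^nH)$.

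Let $n^*$ be the least $n\ge0$ with $2^{-n}\le\Gamma/2$, so that $4^{n^*}\le16/\Gamma^2$. We have $\sum_k\delta_k\le1/16$. By Lemmas~\ref{lem:search} and~\ref{lem:audit}, a stage $n\ge n^*$ that starts never ends with probability at least $7/8$. Hence
\[
\E[R_{\alpha,\eps}(T)]\le O(H)\Big(\sum_{n\le n^*}4^n+\sum_{n>n^*}4^n8^{-(n-n^*)}\Big)=O(H/\Gamma^2).\qedhere
\]
\end{proof}

\section{Proof of Regret Lower Bounds}\label{app:lower}
Put $b=\lfloor\alpha K\rfloor$. Call a matching \emph{good} if it is $(\alpha,\eps)$-stable, and write ``blocks'' for ``$\eps$-blocks''. In the markets below, two values of the same agent are equal or differ by at least $2\eps$. To make preferences strict, add to each value a generic number in $[0,\eps/4)$, the same in all the markets. This changes neither the blocking pairs nor the divergences, so we suppress it. We use the chain rule for relative entropy, Pinsker's inequality and the Bretagnolle--Huber inequality~\cite[Chapters 14--15]{ls}.

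\subsection{The Cost of Finding a Matching}
Let
\[
m=2b+1,\qquad n=\Big\lfloor\frac{K-b-2}{4m}\Big\rfloor,\qquad z=\Big\lfloor\frac{16b}n\Big\rfloor+1.
\]
Since $K\ge100$ and $b\le K/100$, we have $4m\le0.12K$ and $4mn\ge K-9b-6\ge0.85K$. It follows that $n\ge2$ and
\begin{equation}\label{eq:lbparam}
mn\ge K/5,\qquad z\le4m,\qquad nz>16b,\qquad z\le1+80bm/K\le1+240\alpha^2K.
\end{equation}

\paragraph{The markets.} There is a special user $u$, a special arm $a$, and $n$ clusters. A cluster has user groups $U_k$ and arm groups $A_k$ for $k\in\mathbb Z_4$, each of size $m$. The remaining agents, at least $b+1$ on each side, are \emph{reserves}. Independently in each cluster, choose one side uniformly and \emph{mark} a uniformly random set of $z$ agents on that side. The values are as follows.
\begin{itemize}
\item Let $(v_0,v_1,v_2,v_3)=(0.2,0.3,0.5,0.6)$. Within a cluster, for $t\in\{0,1,2,3\}$, an arm of $A_{k+t}$ values a user of $U_k$ at $v_t$, and that user values the arm at $v_{3-t}$.
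\item Every arm other than $a$ values $u$ at $0.4$. Every user other than $u$ values $a$ at $0.4$.
\item Both $u$ and $a$ value reserves at $0.5$, marked agents at $0.5+2\eps$, and unmarked cluster agents at $0.5-2\eps$.
\item All other values are $0.1$.
\end{itemize}

Call a cluster agent \emph{content} if it has a partner that it values at $0.5$ or more. This depends on the matching but not on the marks. A content agent is matched inside its cluster, and each pair inside a cluster has exactly one content member. So at most half of the agents of a cluster are content.

\begin{lemma}\label{lem:gadget}
In a good matching, at most $2b$ marked agents are not content.
\end{lemma}
\begin{proof}
User $u$ is matched to a reserve or a marked arm, since otherwise all reserve arms block with $u$. Likewise, $a$ is matched to a reserve or a marked user.

Suppose that $u$ is matched to a marked arm in some cluster. This cluster has no marked users, so $a$ is not matched into it. Only $4m-1$ of its arms remain for its $4m$ users. Hence one of its users, say in $U_{k_0}$, is unmatched or has a partner of value $0.1$.

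Call an index $k$ \emph{low} if at least $m-b=b+1$ users of $U_k$ are matched into $A_{k+3}$. The user just found blocks with every arm of $A_{k_0+3}$ that is not matched into $U_{k_0}$. So $k_0$ is low.

Let $k$ be low. Then $b+1$ users of $U_k$ have partners of value $0.2$. They value the arms of $A_{k+2}$ at $0.3$, and those arms value them at $0.5$. Every arm of $A_{k+2}$ must therefore be content, which means that its partner lies in $U_k$ or $U_{k-1}$. At most $b$ of these partners lie in $U_k$. So at least $m-b$ users of $U_{k-1}$ are matched into $A_{k+2}$, and $k-1$ is low.

All four indices are thus low, and every arm of the cluster is content. This contradicts the fact that one of these arms is matched to $u$, whom it values at $0.4$. So $u$ is matched to a reserve. Up to relabeling the groups, the construction is symmetric between the sides, so $a$ is matched to a reserve too.

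A marked arm that is not content is now unmatched or has a partner of value at most $0.3$. It therefore blocks with $u$, and there are at most $b$ such arms. The same holds for marked users and $a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(a) and (c)}]
Let $\tau=m/(32z\eps^2)$ and fix a round $t\le1+n\tau/16$. Write $P$ for the joint law of the marks and the history. For a cluster $C$, let $f_C$ be the fraction of its marked agents that are content in $M_t$. Let $Z_C$ count the matches of $u$ or $a$ with members of $C$ before round $t$. We have $\sum_CZ_C\le2(t-1)\le n\tau/8$, so at most $n/8$ clusters have $Z_C>\tau$.

Fix $C$. Let $Q$ be the law in which the marks are drawn as before, but $u$ and $a$ value all their possible partners in $C$ at $0.5-2\eps$. Under $Q$ the marks of $C$ are independent of the history, and each of its $8m$ agents is marked with probability $z/(8m)$. Since at most half of them are content, $\E_Qf_C\le1/2$.

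Stop the experiment once $M_t$ is chosen, or just before an earlier round that would bring the number of matches of $u$ or $a$ with $C$ above $\tau$. The variable $f_C\mathbf 1\{Z_C\le\tau\}$ is a function of the marks and the stopped history. The two laws differ only in the rewards of $u$ and $a$ from marked members of $C$. Each such reward contributes divergence $(4\eps)^2/2$. For the stopped experiment, therefore,
\[
\mathrm{KL}(Q\,\|\,P)\le8\eps^2\,\tau\,\frac z{8m}=\frac1{32}.
\]
By Pinsker's inequality the total variation distance is at most $1/8$, so $\E_P[f_C\mathbf 1\{Z_C\le\tau\}]\le5/8$. Averaging over the clusters gives
\[
\E_P\Big[\frac1n\sum_Cf_C\Big]\le\frac58+\frac18=\frac34.
\]
If $M_t$ is good, Lemma~\ref{lem:gadget} and~\eqref{eq:lbparam} give $\frac1n\sum_Cf_C\ge1-2b/(nz)\ge7/8$. By Markov's inequality, $M_t$ is good with probability at most $6/7$. Summing over $t$, some choice of marks has regret at least $\frac17\min\{T,n\tau/16\}$. By~\eqref{eq:lbparam},
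\[
\frac{mn}z\ge\frac{K}{5(1+240\alpha^2K)}\ge\frac{\min\{K,\alpha^{-2}\}}{1205}.
\]
This proves (a).

For (c), use the same markets with $\eps=1/20$, and note that an $(\alpha,0)$-stable matching is good. Let $\tau=m/z$, let $f_C$ refer to the output, and let $Z_C$ count the interviews of $u$ or $a$ with members of $C$. The stopped experiments under $P$ and $Q$ can be coupled to agree until such an interview involves a marked agent. Under $Q$ this has probability at most $\tau z/(8m)=1/8$. The total variation distance is again at most $1/8$. The rest of the argument applies whenever $u$ and $a$ each conduct at most $n\tau/16=mn/(16z)$ interviews.
\end{proof}

\subsection{The Cost of Checking a Matching}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
Take disjoint blocks of arms $I_0,\dots,I_G$, each of size $b+1$, where $G=\lfloor K/(b+1)\rfloor-1$. Since $\alpha K\le b+1\le3\alpha K$ and $\alpha\le1/100$, we have $1/(4\alpha)\le G\le1/\alpha$.

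Every arm values a special user $u$ at $0.4$. In market $0$, user $u$ values the arms of $I_0$ at $0.5$ and all other arms at $0.5-2\eps$. All remaining values are $0.1$. Market $g\in[G]$ differs only in that $u$ values the arms of $I_g$ at $0.5+2\eps$. In market $g\ge0$, a good matching must match $u$ into $I_g$, since otherwise all of $I_g$ blocks with $u$.

Let $R$ be the largest expected regret among these markets. For some $g\ge1$, user $u$ is matched into $I_g$ at most $R/G$ times in expectation in market $0$. With $H=G/(8\eps^2)$, the laws of the histories then satisfy $\mathrm{KL}(P_0\,\|\,P_g)\le R/H$. Let $E$ be the event that $u$ is matched into $I_0$ at most $T/2$ times. The Bretagnolle--Huber inequality gives
\[
2R\ge\frac T2\big(P_0(E)+P_g(E^c)\big)\ge\frac T4e^{-R/H}.
\]
Either $R\ge\frac H2\log(T/H)$, or this inequality gives $R\ge\frac18\sqrt{HT}\ge\frac H8\log(T/H)$. Since $T\ge\alpha^{-2}\eps^{-4}\ge H^2$, in both cases
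\[
R\ge\frac H{16}\log T\ge\frac{\log T}{512\,\alpha\eps^2}.\qedhere
\]
\end{proof}

\end{document}
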